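# Dimension-Free and Quadratically Faster Rates for Differentially Private Non-Convex Learning under Symmetric Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy (DP) is usually enforced in training by clipping sample gradients and adding noise. For a smooth non-convex loss with symmetric gradient noise, this brings the squared gradient norm down to $\mathcal O(\sqrt d/(N\epsilon))$, where $d$ is the dimension and $N$ the sample size. This work improves the rate in two ways, without assuming bounded gradients, smooth sample losses, or finite variance.

The first algorithm satisfies pure DP and attains $\tilde{\mathcal O}(w^2/N+w^2d/(N\epsilon)^2)$ on the population loss once $N\epsilon\ge\tilde\Omega(d)$. Here $w$ is a Gaussian width of the noise, which is at most of the order of its standard deviation when the noise covariance is fixed. A lower bound matches this rate up to logarithmic factors. The algorithm takes exponential time.

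The second algorithm takes polynomial time and applies when the symmetry holds over the training set. It attains $\tilde{\mathcal O}(1/(N\epsilon))$, with no dependence on $d$.

## 1 Introduction

Trained models can reveal their training data, and DP limits what they reveal about any one sample. The standard training method, DP-SGD [4], clips each sample gradient and perturbs the sum with Gaussian noise. Clipping biases the update, so several analyses assume that sample gradients are distributed symmetrically about the true gradient [1, 2, 3].

Under this assumption, Moradi Kalarde, Bereyhi, Liang, and Dong [1, Theorem 7.5] analyze DP-SGD with adaptive sigmoid clipping. Suppose that the loss $L$ is $\beta$-smooth, its initial gap is $H$, and its gradient norm never exceeds $r$. If the gradient noise has norm at most $r$ with probability at least $p$, their theorem gives, for large $T$,

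$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\theta_t)\|^2=\mathcal O\Big(\frac{r\sqrt{\beta H\,d\ln(1/\delta)}}{pN\epsilon}\Big).\tag{1}$$

In that analysis, symmetry only keeps the clipped gradient aligned with the true one. Symmetry carries more information than this. It yields confidence bounds on directional derivatives that adapt to the noise level in each direction. On a finite training set, it also confines the true gradient to at most $N^2$ candidates in any dimension.

**Contributions** We turn these two observations into algorithms.

- We introduce DP-Chain, an $\epsilon$-DP algorithm whose privacy term is $\tilde{\mathcal O}(w^2d/(N\epsilon)^2)$ (Theorem 7.5). For bounded $w$, this is the square of the rate in (1), and $\beta H$ enters only through logarithms. The algorithm does not need to know the noise geometry.
- We show that its population rate is optimal up to logarithmic factors, even among $(\epsilon,\delta)$-DP algorithms (Proposition 7.8). We also extend it to asymmetric noise with light tails (Corollary 7.6).
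- We introduce DP-Mid, a polynomial-time algorithm. Under symmetry over the training set, it replaces $\sqrt d$ in (1) by $\ln N$, up to a dimension-free term of order $\tilde{\mathcal O}(1/(N\epsilon)^2)$ (Theorem 7.7).

## 2 Related Work

**Private Stationary Points** The rate (1) was obtained for ordinary clipping under symmetric noise in [2]. When every sample loss is Lipschitz and smooth, variance reduction gives faster rates [5, 6]. An exponential-time warm start improves them further for $d<N\epsilon$ [7]. The mean-estimation rate is attained for convex losses [5], and for empirical losses that are quasar-convex or satisfy a Kurdyka–Łojasiewicz condition [7]. We know of no earlier result that attains it for arbitrary smooth losses under an assumption on the noise alone.

Table 1 lists the bounds. The assumptions of [5, 6, 7] and ours are incomparable.

Table 1: Squared gradient norm, with $u=\sqrt d/(N\epsilon)$. Logarithms and problem constants other than $w$ are omitted.

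| Reference | Main assumption | Loss | Bound |
|---|---|---|---|
| [1, 2] | symmetric noise | see Section 3 | $u$ |
| [5, 6] | smooth Lipschitz sample losses | empirical | $u^{4/3}$ |
| [7] | same, with a bounded search region | empirical | $d^{1/3}u^2$ |
| [5] | smooth Lipschitz sample losses | population | $N^{-2/3}+u$ |
| Theorem 7.5 | symmetric noise, $N\epsilon\gtrsim d$ | population | $w^2(N^{-1}+u^2)$ |
| Theorem 7.5 | symmetric noise, $N\epsilon\gtrsim d$ | empirical | $w^2u^2$ |
| Theorem 7.7 | symmetric noise | empirical | $u/\sqrt d$ |

**Robust and Private Estimation** Our confidence bound is a one-sided form of the symmetry statistic of Schuster and Narvarte [9]. Our selection rule is an exponential mechanism [10] with a score in the style of inverse sensitivity [11, 12, 13]. The sampler in DP-Mid adapts the choosing mechanism of [14]. Private mean estimation under anisotropic noise is studied in [8].

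**Chaining and Localization** The random codebooks in DP-Chain come from Dudley's chaining and the Gaussian-shift proof of the dual Sudakov inequality (see [15]). Chaining was used for private query release in [16]. The outer loop follows the variational principles of Ekeland [17] and Borwein and Preiss [18], and resembles recursive regularization [19, 5].

## 3 Background and Preliminaries

**Learning Model** A sample $z$ has a differentiable loss $h(\theta;z)$, with $\theta\in\mathbb R^d$. For a distribution $\mathcal P$, write

$$L(\theta)=\mathbb E_{z\sim\mathcal P}\,h(\theta;z),\qquad \Delta(\theta;z)=\nabla h(\theta;z)-\nabla L(\theta).$$

The dataset $\mathcal D$ has $N\ge2$ samples. We consider two models.

- In the *training-set model*, $\mathcal P$ is uniform on $\mathcal D$.
- In the *population model*, $\mathcal D$ is drawn i.i.d. from $\mathcal P$.

The result in [1] is stated for the population loss. However, its proof applies symmetry conditionally on the current iterate, while batches are drawn repeatedly from one dataset. Given that dataset, a batch element is uniform on $\mathcal D$. This is the training-set model, which [2] uses explicitly for DP-SGD. In the population model we assume symmetry only at each fixed $\theta$, so the analysis must account for data reuse.

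**Differential Privacy** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in O]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in O]+\delta$ for all events $O$ and all datasets that differ by adding or removing one sample. The case $\delta=0$ is called $\epsilon$-DP or pure DP. We take $0<\epsilon\le1$. The number $N$ is a public input, and privacy holds for datasets of every size.

**Standard Tools** Besides basic composition, we use three published results.

1. If a score $f$ changes by at most $1$ between neighbors, then sampling $y$ with probability proportional to $e^{-\epsilon_0f(y)/2}$ is $\epsilon_0$-DP [10].
2. For any $\delta'>0$, an adaptive composition of at most $T$ mechanisms, each $(\epsilon_1,\delta_1)$-DP, is $(\epsilon_1\sqrt{2T\ln(1/\delta')}+T\epsilon_1(e^{\epsilon_1}-1),\,T\delta_1+\delta')$-DP [20, Theorem 3.20].
3. Define the *discrepancy* of a real multiset $X$ from a law $P$ as the supremum of $\big||X\cap I|-|X|P(I)\big|$ over closed half-lines $I$. For an i.i.d. sample from $P$, it exceeds $\xi$ with probability at most $2e^{-2\xi^2/|X|}$ [21].

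The letter $C$ denotes a universal constant that may change between occurrences.

## 4 Symmetry-Based Estimates

**Confidence Bounds** For a finite real multiset $X$ and a *slack* $a\ge0$, define

$$\mathsf A_X(c)=\sup_{t\ge0}\big(\#\{x\in X:x\le c-t\}-\#\{x\in X:x\ge c+t\}\big),\qquad U_a(X)=\sup\{c:\mathsf A_X(c)\le a\}.\tag{2}$$

The value $U_a(X)\in(-\infty,\infty]$ is an upper confidence bound for the center of symmetry. It has no scale parameter.

For a batch $\mathcal B$, points $y,y'$, and $v=y'-y$, we estimate $L(y')-L(y)$ from above by the *edge cost*

$$\Gamma_a(y,y')=\frac1M\sum_{i=0}^{M-1}U_a\Big(\big\{\langle\nabla h(y+\tfrac iMv;z),v\rangle:z\in\mathcal B\big\}\Big).\tag{3}$$

**Midpoint Sampling** Let $A\subset\mathbb R^d$ be a finite multiset with multiplicity function $\chi_A$. Define

$$s_A(c)=\sum_x\min\{\chi_A(x),\chi_A(2c-x)\},\qquad q_A(c)=|A|-s_A(c)+\big||A|-N\big|.\tag{4}$$

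When $|A|=N$, the number $q_A(c)$ counts the points left unmatched by reflection through $c$. With $K=pN/4$, the sampler $\mathrm{Mid}(A)$ draws a point or a symbol $\perp$ with probability proportional to

$$W_A(c)=e^{-\epsilon_1q_A(c)/4}\,\mathbf 1\{q_A(c)\le K\},\qquad W_A(\perp)=e^{-\epsilon_1K/8}.\tag{5}$$

If $q_A(c)\le K$, then $|A|\le2N$ and $s_A(c)\ge N-K>0$. Hence every candidate is the midpoint of two, possibly equal, points of $A$. There are at most $|A|^2\le4N^2$ candidates.

**Illustrative Example** Take $X=\{-2,-1,0,1,2\}$ and $N=5$. Then $U_a(X)=a/2$ and $q_X(a/2)=a$ for $a=0,1,2$. In both constructions, a wrong center creates an asymmetry proportional to its error.

## 5 Private Training with Symmetry-Based Estimates

The public inputs $\beta,H,p,w,\rho$ are defined in Section 7.

### 5.1 Chained Selection

A single private selection from a net of $e^{\tilde{\mathcal O}(d)}$ points needs a slack of about $\sqrt{Nd}+d/\epsilon$. Paying this slack in the noisiest direction would put $\rho\sqrt d$ in place of $w$ in our bound. That is harmless for isotropic noise, but otherwise loses a factor of up to $\sqrt d$.

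DP-Chain instead reaches its target along a chain of edges. Early edges are noisy but come from small codebooks. Later edges come from large codebooks but carry little noise.

**Parameters** Let

$$\kappa=2+\frac{\beta HN^2}{w^2},\quad S=\lceil\log_2(2\kappa)\rceil,\quad J=\lceil\log_2d\rceil+1,\quad M=\lceil2304J\kappa d\rceil,\quad\Lambda=\ln(108SJMd\kappa^2).\tag{6}$$

Thus $S,J\le C\Lambda$ and $7\le\Lambda\le C\ln(\kappa d)$. There are $S$ stages, and their batches depend on the model.

- In the population model, assign each sample independently and uniformly to one of $\mathcal B_0,\dots,\mathcal B_{S-1}$. Set $n=N/S$, $\epsilon_0=\epsilon/J$, and $\iota=1$.
- In the training-set model, let every $\mathcal B_s$ equal $\mathcal D$. Set $n=N$, $\epsilon_0=\epsilon/(SJ)$, and $\iota=0$.

In both cases $n\epsilon_0=N\epsilon/(SJ)$. For $1\le j\le J$, set

$$k_j=2^j\Lambda,\quad b_j=4\iota\sqrt{nk_j},\quad m_j=\Big\lceil\frac{4k_j}{\epsilon_0}\Big\rceil,\qquad\lambda=\frac wp\Big(1280\,\iota J\sqrt{\frac\Lambda n}+\frac{44800\,\Lambda\sqrt d}{n\epsilon_0}\Big).\tag{7}$$

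Stage $s$ has radius $R_s=2^{-s}H/\lambda$ and penalty $\Psi_s(\theta)=\lambda\sum_{i=0}^s\|\theta-\theta_i\|$.

**Codebooks** Stage $s$ uses the following sets.

- $\mathcal C_0=\{\theta_s\}$.
- For $0<j<J$, $\mathcal C_j$ consists of $\lfloor e^{k_j}\rfloor$ independent draws from $\mathcal N(\theta_s,R_s^2\mathbf I_d/k_j)$. A draw farther than $3\sqrt dR_s$ from $\theta_s$ is replaced by $\theta_s$.
- $\mathcal C_J$ is a deterministic $R_s/(64\kappa\sqrt d)$-net of the ball $B(\theta_s,R_s)$, contained in that ball. By a volume argument, it can be chosen with at most $(1+128\kappa\sqrt d)^d\le e^{k_J}$ points.

**Scores** For $i\ge j\ge0$ with $i\ge1$, let $a_{i,j}=b_i+2\sum_{l=j+1}^im_l$. Once $\hat y_{j-1}$ has been chosen, define for $y\in\mathcal C_j$ and $0\le\ell\le2m_j$

$$Q_{j,\ell}(y)=\min\Big\{\sum_{i=j}^J\Gamma_{a_{i,j}+\ell}(y_{i-1},y_i)+\Psi_s(y_J)\ :\ y_{j-1}=\hat y_{j-1},\ y_j=y,\ y_i\in\mathcal C_i\Big\}.\tag{8}$$

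Let $f_j(y)$ be the least $\ell\in\{0,\dots,m_j\}$ such that

$$Q_{j,m_j-\ell}(y)\le\min_{y'\in\mathcal C_j}Q_{j,m_j+\ell}(y').\tag{9}$$

If there is no such $\ell$, let $f_j(y)=m_j+1$.

**Algorithm 1** DP-Chain

1. For $s=0,\dots,S-1$:
   1. Form the codebooks, set $\hat y_0=\theta_s$, and compute the edge costs from $\mathcal B_s$.
   2. For $j=1,\dots,J$, draw $\hat y_j\in\mathcal C_j$ with probability proportional to $e^{-\epsilon_0f_j(\hat y_j)/2}$.
   3. Set $\theta_{s+1}=\hat y_J$.
2. Output $\theta_S$.

### 5.2 Midpoint Gradient Descent

For $0<\delta<1$, let

$$\nu=\frac{pN\epsilon}{\sqrt{8\ln(2/\delta)}},\qquad T_1=\frac{\nu\sqrt{\beta H}}{16\rho\ln(eN)},\qquad T_2=\Big(\frac{\nu}{32\ln(42N^4/\delta)}\Big)^2.\tag{10}$$

Set $T=\max\{1,\lfloor\min(T_1,T_2)\rfloor\}$ and $\epsilon_1=\nu/(pN\sqrt T)$. Write $A(\theta)$ for the multiset $\{\nabla h(\theta;z):z\in\mathcal D\}$.

**Algorithm 2** DP-Mid

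1. For $t=0,\dots,T-2$:
   1. Draw $c_t=\mathrm{Mid}(A(\theta_t))$.
   2. Set $\theta_{t+1}=\theta_t$ if $c_t=\perp$, and $\theta_{t+1}=\theta_t-c_t/\beta$ otherwise.
2. Output $\theta_0,\dots,\theta_{T-1}$.

Since $T\le N^2$, the numbers of gradient evaluations and arithmetic operations are polynomial in $N$ and $d$.

## 6 Privacy Analysis

One sample changes the statistic $\mathsf A_X$ by at most $1$ and the score $q_A$ by at most $2$. Privacy therefore needs no assumption on the loss or the data.

**Proposition 6.1.** *DP-Chain is $\epsilon$-DP, and DP-Mid is $(\epsilon,\delta)$-DP.*

*Proof.* See Appendix A. $\square$

## 7 Convergence Analysis

The first three assumptions below correspond to Assumptions 7.1, 7.2, and 7.4 of [1]. Their bounded-gradient assumption is not needed.

**Assumption 7.1.** (Bounded gap) $L(\theta_0)-\inf L\le H$ for some $H>0$.

**Assumption 7.2.** (Smoothness) $L$ is differentiable, and $L(\theta')\le L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\frac\beta2\|\theta'-\theta\|^2$ for all $\theta,\theta'$.

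**Assumption 7.3.** (Symmetry) For every $\theta$, the vectors $\Delta(\theta;z)$ and $-\Delta(\theta;z)$ have the same law under $z\sim\mathcal P$.

**Assumption 7.4.** (Noise scale) There are a seminorm $\|\cdot\|_\star$ and $p\in(0,1]$ such that

$$\Pr\{|\langle v,\Delta(\theta;z)\rangle|\le\|v\|_\star\}\ge p\quad\text{for all }v,\theta.$$

The algorithms are not given the seminorm. They are given $p$ and positive numbers

$$\rho\ge\max_{\|v\|=1}\|v\|_\star,\qquad w\ge\mathbb E_{\mathbf u\sim\mathcal N(0,\mathbf I_d)}\|\mathbf u\|_\star.$$

Assumption 7.4 adds nothing to the setting of (1). The condition $\Pr\{\|\Delta\|\le r\}\ge p$ implies it with $\rho=r$ and $w=r\sqrt d$.

The width is often much smaller than this. Suppose that the noise has covariance $\Sigma(\theta)$ with trace at most $\zeta^2$. By Chebyshev's inequality, we may take $p=1/2$ and $\|v\|_\star=\sup_\theta(2v^{\mathsf T}\Sigma(\theta)v)^{1/2}$. This gives the following values.

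- If $\Sigma(\theta)\preceq\Sigma$ for one unknown matrix $\Sigma$, then $w=\sqrt{2\operatorname{tr}\Sigma}$ is valid. A fixed covariance thus gives $w=\sqrt2\zeta$.
- If all $\Sigma(\theta)$ are diagonal in one unknown orthonormal basis, then $\|v\|_\star\le\sqrt2\zeta\|v\|_\infty$ in that basis. Hence $w=2\zeta\sqrt{\ln(2d)}$ is valid, however the variances depend on $\theta$.
- If $\|\Sigma(\theta)\|_{\rm op}\le\zeta^2/k$, with arbitrary eigenvectors, then $w=\zeta\sqrt{2d/k}$ is valid.

**Theorem 7.5.** *Let Assumptions 7.1–7.4 hold, and let $N\ge Cd\Lambda^3/(p^2\epsilon)$, with the logarithmic factor $\Lambda$ of (6). In the population model, DP-Chain satisfies*

$$\mathbb E\|\nabla L(\theta_S)\|^2\le\frac{Cw^2}{p^2}\Big(\frac{\Lambda^6}N+\frac{\Lambda^8d}{N^2\epsilon^2}\Big).\tag{11}$$

*In the training-set model, the same bound holds without the term $\Lambda^6/N$.*

*Proof.* See Appendix B.2. $\square$

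For every noise geometry, the privacy term decays as $(N\epsilon)^{-2}$, compared with $(N\epsilon)^{-1}$ in (1). When $w=\tilde{\mathcal O}(r)$, the whole factor $\sqrt d/(N\epsilon)$ is squared. In the worst case $w=r\sqrt d$, the bound is larger by a factor of $d$.

Symmetry enters the proof only through the confidence bound, so it can be exchanged for a tail condition.

**Corollary 7.6.** *In the population model, let Assumptions 7.1 and 7.2 hold. Suppose that the noise has mean zero and that a known norm with $\mathbb E\|\mathbf u\|_\star\le w$ satisfies*

$$\Pr\{|\langle v,\Delta(\theta;z)\rangle|>t\|v\|_\star\}\le2e^{-t}\quad\text{for all }v,\theta\text{ and }t\ge0.$$

*Then Theorem 7.5 holds, with $p=1/\ln(2N)$, for an $\epsilon$-DP variant of DP-Chain.*

*Proof.* See Appendix B.3. $\square$

The next result holds in every dimension and does not involve the width.

**Theorem 7.7.** *Let Assumptions 7.1–7.4 hold in the training-set model. Then DP-Mid satisfies*

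$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\theta_t)\|^2\le C\Big(\frac{\rho\sqrt{\beta H\ln(2/\delta)}\,\ln(eN)}{pN\epsilon}+\frac{\beta H\ln^3(2N/\delta)}{(pN\epsilon)^2}\Big).\tag{12}$$

*Assumption 7.3 may be weakened to $q_{A(\theta)}(\nabla L(\theta))\le K_0$ for all $\theta$, where $K_0\le pN/8$. This adds $64\rho^2K_0^2/(pN)^2$ to the bound.*

*Proof.* See Appendix C. $\square$

Theorem 7.7 relies on most training gradients being exactly paired. A sample from a continuous symmetric population does not have this property.

The following lower bounds show that no dimension-free analogue exists in the population model. They also show that, for constant $p$, the rate (11) and its sample requirement under pure DP are tight up to logarithmic factors. Both are standard mean-estimation arguments [22, 23, 24], which we include in the form needed here.

**Proposition 7.8.** *Consider the population instances that satisfy Assumptions 7.1–7.4 with $p=1/2$ and given $\beta,H,w$.*

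*(i) If $\beta H\ge w^2/2$ and $\delta\le1/(32N)$, then every $(\epsilon,\delta)$-DP algorithm has an instance on which its output satisfies*

$$\mathbb E\|\nabla L(\hat\theta)\|^2\ge\frac{w^2}C\Big(\frac1N+\min\Big\{1,\frac d{N^2\epsilon^2}\Big\}\Big).$$

*(ii) If $N\epsilon\le(d-1)\ln2$, then every $\epsilon$-DP algorithm has an instance with $\mathbb E\|\nabla L(\hat\theta)\|^2\ge\beta H/16$.*

*Proof.* See Appendix D. $\square$

## 8 Conclusions

The rate $\sqrt d/(N\epsilon)$ is not the limit of private non-convex learning under symmetric noise. For $N\epsilon\ge\tilde\Omega(d)$, the optimal population rate in terms of the noise width is $\tilde\Theta(w^2/N+w^2d/(N\epsilon)^2)$. When symmetry holds over the training set, the dimension can be removed in polynomial time.

These guarantees concern new algorithms and do not sharpen the analysis of sigmoid clipping itself. We do not show that (11) is attainable in polynomial time, or that $w$ can be replaced by the standard deviation when the noise covariance varies arbitrarily with $\theta$.

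# APPENDIX

Appendix A proves the privacy guarantees. Appendices B and C analyze the convergence of DP-Chain and DP-Mid, respectively. Appendix D proves the lower bounds.

## A Proof of Proposition 6.1

### A.1 DP-Chain

Fix a stage $s$, a step $j$, the codebooks, and all earlier outputs. Primes denote quantities computed from a neighboring batch.

If $X$ and $X'$ differ by one point, then $|\mathsf A_X-\mathsf A_{X'}|\le1$, and so $U_a(X')\le U_{a+1}(X)$. Sums and minima preserve this inequality. Hence $Q'_{j,\ell}\le Q_{j,\ell+1}$ and $Q_{j,\ell}\le Q'_{j,\ell+1}$.

Write $m=m_j$. If $f_j(y)=\ell\le m-1$, then

$$Q'_{j,m-\ell-1}(y)\le Q_{j,m-\ell}(y)\le\min_{y'}Q_{j,m+\ell}(y')\le\min_{y'}Q'_{j,m+\ell+1}(y').$$

Thus $f'_j(y)\le f_j(y)+1$. The same holds if $f_j(y)\ge m$, because $f'_j\le m+1$. Exchanging the two batches shows that $f_j$ has sensitivity at most $1$. Each step is therefore $\epsilon_0$-DP, and each stage is $J\epsilon_0$-DP.

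In the training-set version, composition gives $SJ\epsilon_0=\epsilon$. In the population version, fix the batch assignments of the common samples and of the extra sample. Only one stage then receives different batches, so the privacy loss is at most $J\epsilon_0=\epsilon$. Averaging over the assignments preserves this bound. $\square$

### A.2 DP-Mid

If $T=1$, the data are not used. Otherwise $T\le T_2\le N^2$. Also, $\epsilon_1=\epsilon/\sqrt{8T\ln(2/\delta)}\le1$.

Adding a point raises $s_A(c)$ by $0$, $1$, or $2$, so $|q_A(c)-q_{A'}(c)|\le2$ for neighbors $A,A'$. A common candidate has weights within a factor $e^{\epsilon_1/2}$ of each other. A point that is a candidate only for $A$ has $q_A(c)>K-2$. Writing $W_\perp=e^{-\epsilon_1K/8}$, all such points together have weight at most

$$4N^2e^{-\epsilon_1(K-2)/4}\le7N^2W_\perp^2.$$

Consequently, $W_A(O)\le e^{\epsilon_1/2}W_{A'}(O)+7N^2W_\perp^2$ for every output set $O$, and the same holds with $A$ and $A'$ exchanged.

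The total weights $Z_A$ and $Z_{A'}$ are at least $W_\perp$, so $Z_{A'}/Z_A\le e^{\epsilon_1/2}+7N^2W_\perp$. It follows that

$$\frac{W_A(O)}{Z_A}\le e^{\epsilon_1}\frac{W_{A'}(O)}{Z_{A'}}+(e^{1/2}+1)\,7N^2W_\perp.$$

Each draw is therefore $(\epsilon_1,\delta_1)$-DP with $\delta_1=21N^2W_\perp$.

Since $\epsilon_1K/8=\nu/(32\sqrt T)\ge\ln(42N^4/\delta)$, we have $T\delta_1\le\delta/2$. Advanced composition with $\delta'=\delta/2$ gives a first parameter of at most

$$\frac\epsilon2+2T\epsilon_1^2=\frac\epsilon2+\frac{\epsilon^2}{4\ln(2/\delta)}\le\epsilon.\qquad\square$$

## B Convergence Analysis of DP-Chain

### B.1 Preliminaries

We first record three consequences of the parameter choices.

First, $\lambda\ge w/N$, and hence $\beta H\le\kappa\lambda^2$ and $\beta R_s\le\kappa\lambda$.

Second, $m_j\le5k_j/\epsilon_0$ and $k_J\le4d\Lambda$. For a large enough constant in the sample condition of Theorem 7.5, this gives

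$$a_{j,0}\le b_j+\frac{20k_j}{\epsilon_0}\le\frac{pn}{16},\qquad1\le j\le J.\tag{13}$$

Third, $\|\theta_{s+1}-\theta_s\|\le R_s$ always holds. All iterates and codebook points therefore lie in the ball $\Omega=B(\theta_0,5\sqrt dR_0)$.

**Lemma B.1.** *Let $P$ be a law on $\mathbb R$, symmetric about $\mu$, with $P([\mu-\sigma,\mu+\sigma])\ge p$. Let $X$ be nonempty, with discrepancy at most $\xi$ from $P$. If $2\xi\le a\le p|X|/8$, then*

$$\mu\le U_a(X)\le\mu+\frac{4\sigma a}{p|X|}.$$

*Proof.* We may take $\mu=0$. Symmetry gives $\mathsf A_X(0)\le2\xi\le a$, which proves the lower bound.

Now let $c>0$ satisfy $\mathsf A_X(c)\le a$. For every $t\ge0$, symmetry gives

$$P([t-c,t+c))=P((-\infty,c-t])-P([c+t,\infty))\le\frac{a+2\xi}{|X|}\le\frac{2a}{|X|}.$$

Take $t=c,3c,5c,\dots$. The first $\lfloor\sigma/(2c)\rfloor+1$ of these intervals cover $[0,\sigma]$, which has mass at least $p/2$. Therefore

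$$\frac p2\le\frac{\sigma a}{c|X|}+\frac{2a}{|X|}\le\frac{\sigma a}{c|X|}+\frac p4.$$

Solving for $c$ proves the upper bound. $\square$

**Lemma B.2.** *On $\Omega$, we have $\|\nabla L\|\le G:=6\sqrt d\kappa\lambda$. For codebook points $y,y'$ of stage $s$ and $v=y'-y$,*

$$\Big|\frac1M\sum_{i=0}^{M-1}\langle\nabla L(y+\tfrac iMv),v\rangle-\big(L(y')-L(y)\big)\Big|\le\frac{\lambda R_s}{16J}.$$

*Proof.* Assumption 7.2 at $\theta'=\theta-\nabla L(\theta)/\beta$ gives

$$\|\nabla L(\theta)\|^2\le2\beta\,(L(\theta)-\inf L).\tag{14}$$

Let $t=\|\theta-\theta_0\|$. By (14) at $\theta_0$ and Assumption 7.2,

$$L(\theta)-\inf L\le H+t\sqrt{2\beta H}+\frac{\beta t^2}2=\big(\sqrt H+t\sqrt{\beta/2}\big)^2.$$

Applying (14) again gives $\|\nabla L(\theta)\|\le\sqrt{2\beta H}+\beta t$. On $\Omega$, this is at most $(\sqrt{2\kappa}+5\sqrt d\kappa)\lambda\le G$.

Next let $\phi(t)=L(y+tv)$. Adding Assumption 7.2 to itself with the two points exchanged shows that $\phi'(t)-\beta\|v\|^2t$ is non-increasing. Since $\|v\|\le6\sqrt dR_s$, the total variation of $\phi'$ on $[0,1]$ is at most

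$$\phi'(0)-\phi'(1)+2\beta\|v\|^2\le2\|v\|(G+\beta\|v\|)\le144d\kappa\lambda R_s.$$

The error of an $M$-point Riemann sum is at most the total variation divided by $M$. The choice of $M$ completes the proof. $\square$

**Lemma B.3.** *Fix $x\in\mathcal C_J$ before the random codebooks of stage $s$ are drawn. With probability at least $1-(J-1)e^{-\Lambda}$, there are points $y_j\in\mathcal C_j$ with $y_0=\theta_s$, $y_J=x$, and*

$$\|y_j-y_{j-1}\|_\star\le10wR_s2^{-j/2},\qquad1\le j\le J.$$

*Proof.* Since $4(1+\sqrt2)\le10$, it suffices to arrange $\|y_j-x\|_\star\le4wR_s2^{-j/2}$ for $0\le j\le J$. This is trivial for $j=J$.

For $j=0$, let $\mathbf u$ be standard Gaussian and let $v$ be a unit vector. Jensen's inequality, applied conditionally on $\langle\mathbf u,v\rangle$, gives

$$w\ge\mathbb E|\langle\mathbf u,v\rangle|\,\|v\|_\star=\sqrt{2/\pi}\,\|v\|_\star.$$

Hence $\|\theta_s-x\|_\star\le2wR_s$.

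For $0<j<J$, consider the symmetric set $\mathcal K=\{v:\|v\|_\star\le4w,\ \|v\|\le2\sqrt d\}$. Markov's inequality gives $\Pr\{\mathbf u\in\mathcal K\}\ge1/2$. Let $\mathbf b=\sqrt{k_j}(x-\theta_s)/R_s$, so that $\|\mathbf b\|^2\le k_j$. By the symmetry of $\mathcal K$,

$$\Pr\{\mathbf u\in\mathbf b+\mathcal K\}=e^{-\|\mathbf b\|^2/2}\,\mathbb E\big[\mathbf 1\{\mathbf u\in\mathcal K\}\cosh\langle\mathbf u,\mathbf b\rangle\big]\ge\tfrac12e^{-k_j/2}.$$

On this event, the draw $y=\theta_s+R_s\mathbf u/\sqrt{k_j}$ lies within $3\sqrt dR_s$ of $\theta_s$ and is kept. It also satisfies $\|y-x\|_\star\le4wR_s/\sqrt{k_j}\le4wR_s2^{-j/2}$.

All $\lfloor e^{k_j}\rfloor$ draws miss the event with probability at most $\exp(-e^{k_j/2}/4)\le e^{-\Lambda}$. A union bound over $j$ finishes the proof. $\square$

**Lemma B.4.** *Let $\Phi_s=L+\Psi_s$. Condition on the batch assignments and on the earlier stages, and suppose that $n/2\le|\mathcal B_s|\le2n$. With probability at least $1-(3J-1)e^{-\Lambda}$,*

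$$\Phi_s(\theta_{s+1})\le\min_{B(\theta_s,R_s)}\Phi_s+\frac{\lambda R_s}2.\tag{15}$$

*Proof.* Write $R=R_s$.

*Step 1: the edge costs are accurate.* Consider a multiset in (3) with base point $\theta$ and direction $v$. Under $\mathcal P$, the variable $\langle\nabla h(\theta;z),v\rangle$ is symmetric about $\langle\nabla L(\theta),v\rangle$. Its law meets the conditions of Lemma B.1 with $\sigma=\|v\|_\star$.

In the training-set model, the discrepancy from this law is zero.

In the population model, the samples in $\mathcal B_s$ are i.i.d. and independent of the codebooks. The edges from $\mathcal C_{j-1}$ to $\mathcal C_j$ involve at most $e^{k_j/2}e^{k_j}M\le e^{2k_j}$ multisets. Each has discrepancy above $\xi_j=\sqrt{3nk_j}$ with probability at most $2e^{-3k_j}$. Except with probability $Je^{-\Lambda}$, the discrepancies at every level $j$ are therefore at most $\xi_j$. Note that $b_j\ge2\xi_j+1$.

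In either model, (13) and Lemmas B.1 and B.2 now give

$$-\frac{\lambda R}{16J}\le\Gamma_a(y,y')-\big(L(y')-L(y)\big)\le\frac{\lambda R}{16J}+\frac{8a\|y'-y\|_\star}{pn}\tag{16}$$

for all $y\in\mathcal C_{j-1}$, $y'\in\mathcal C_j$, and $b_j\le a\le a_{j,0}$. In particular, all scores are finite.

*Step 2: the selected chain has small cost.* A minimizer of $Q_{j,m_j}$ has $f_j=0$. Hence $f_j(\hat y_j)=m_j+1$ has probability at most $e^{k_j}e^{-\epsilon_0m_j/2}\le e^{-\Lambda}$. Otherwise, (9) and the monotonicity of $Q_{j,\ell}$ in $\ell$ give

$$Q_{j,0}(\hat y_j)\le\min_yQ_{j,2m_j}(y).\tag{17}$$

For $0\le j\le J$ and $y\in\mathcal C_j$, define

$$V_j(y)=\min\Big\{\sum_{i=j+1}^J\Gamma_{a_{i,j}}(y_{i-1},y_i)+\Psi_s(y_J):y_j=y,\ y_i\in\mathcal C_i\Big\}.$$

Since $a_{j,j}=b_j$ and $a_{i,j}+2m_j=a_{i,j-1}$, inequality (17) reads

$$\Gamma_{b_j}(\hat y_{j-1},\hat y_j)+V_j(\hat y_j)\le V_{j-1}(\hat y_{j-1}).$$

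Sum over $j$, use $V_J=\Psi_s$, and apply the lower bound in (16). This yields

$$\Phi_s(\theta_{s+1})-L(\theta_s)\le V_0(\theta_s)+\frac{\lambda R}{16}.\tag{18}$$

*Step 3: a comparison chain.* Let $x$ minimize $\Phi_s$ over $\mathcal C_J$. It does not depend on the random codebooks of this stage. Since $S\le2\kappa$, the function $\Phi_s$ is Lipschitz on $\Omega$ with constant $G+S\lambda\le8\sqrt d\kappa\lambda$. The resolution of the net then gives

$$\Phi_s(x)\le\min_{B(\theta_s,R)}\Phi_s+\frac{\lambda R}8.\tag{19}$$

Insert the chain of Lemma B.3 into the definition of $V_0$. The upper bound in (16) gives

$$V_0(\theta_s)\le\Phi_s(x)-L(\theta_s)+\frac{\lambda R}{16}+\frac{80wR}{pn}\sum_{j=1}^J2^{-j/2}a_{j,0}.\tag{20}$$

By (13) and $\sum_{j\le J}2^{j/2}\le7\sqrt d$, the last term is at most

$$\frac{80wR}{pn}\Big(4\iota J\sqrt{n\Lambda}+\frac{140\Lambda\sqrt d}{\epsilon_0}\Big)=\frac{\lambda R}4.$$

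Combining (18), (19), and (20) proves (15). The three steps fail with total probability at most $(J+J+J-1)e^{-\Lambda}$. $\square$

### B.2 Proof of Theorem 7.5

Inequality (13) implies $n\ge256\Lambda$. By Chernoff's bound, each batch size lies outside $[n/2,2n]$ with probability at most $2e^{-n/8}\le e^{-\Lambda}$. By Lemma B.4, inequality (15) therefore holds in all stages except with probability

$$3SJe^{-\Lambda}\le\frac1{36d\kappa^2}.$$

Work on the event that it holds in all stages. Put $\Phi_{-1}=L$ and $H_s=2^{-s}H=\lambda R_s$. We prove by induction that

$$\Phi_{s-1}(\theta_s)\le\inf\Phi_{s-1}+H_s.\tag{21}$$

The case $s=0$ is Assumption 7.1. Suppose that (21) holds for $s$. If $\|\theta-\theta_s\|>R_s$, then

$$\Phi_s(\theta)=\Phi_{s-1}(\theta)+\lambda\|\theta-\theta_s\|>\inf\Phi_{s-1}+H_s\ge\Phi_{s-1}(\theta_s)=\Phi_s(\theta_s).$$

The global minimum of $\Phi_s$ thus lies in $B(\theta_s,R_s)$, and (15) gives (21) for $s+1$.

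The penalty $\Psi_{S-1}$ is $S\lambda$-Lipschitz. Hence (21) at $s=S$ implies

$$L(\theta_S)\le L(\theta)+S\lambda\|\theta-\theta_S\|+H_S\quad\text{for all }\theta.\tag{22}$$

Let $g=\|\nabla L(\theta_S)\|$. If $g>S\lambda$, take $\theta$ at distance $(g-S\lambda)/\beta$ from $\theta_S$ along the negative gradient. Assumption 7.2 and (22) give

$$(g-S\lambda)^2\le2\beta H_S\le\frac{\beta H}\kappa\le\lambda^2.$$

Thus $g\le(S+1)\lambda$ on this event. Outside it, Lemma B.2 still gives $g\le6\sqrt d\kappa\lambda$. Therefore

$$\mathbb E g^2\le\big((S+1)^2+1\big)\lambda^2.$$

Substituting (7), $n\ge N/S$, $n\epsilon_0=N\epsilon/(SJ)$, and $S,J\le C\Lambda$ proves the theorem. $\square$

### B.3 Proof of Corollary 7.6

Give edges with $v=0$ cost zero. For the other edges, let $\sigma=\|v\|_\star$ and $\tau=2\sigma\ln(2N)$. Replace the statistic in (2) by

$$\mathsf A_X(c)=\sum_{x\in X}\psi\Big(\frac{c-x}\tau\Big),\qquad\psi(t)=\max\{-1,\min\{1,t\}\}.$$

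This statistic is non-decreasing in $c$, and one sample changes it by at most $1$. The privacy proof is therefore unchanged. In the population model, Lemma B.4 uses Lemma B.1 only for $2\xi+1\le a\le p|X|/8$ and $|X|\le N$. It suffices to recover its conclusion in this range.

Let $x\sim P$ have mean $\mu$, and put $Y=(x-\mu)/\tau$. For $0\le t\le1/2$, the tail condition gives

$$|\mathbb E\psi(t-Y)-t|\le\mathbb E\big(|Y|-\tfrac12\big)_+\le\int_{1/2}^\infty2(2N)^{-2y}\,dy\le\frac1{2N}.$$

We also have

$$\psi\Big(\frac{c-x}\tau\Big)=-1+\frac1\tau\int_{c-\tau}^{c+\tau}\mathbf 1\{x\le y\}\,dy.$$

Hence $\mathsf A_X(c)$ is within $2\xi$ of $|X|\,\mathbb E\psi((c-x)/\tau)$. Together, these bounds give

$$\big|\mathsf A_X(\mu+t\tau)-t|X|\big|\le2\xi+\tfrac12<a.$$

Taking $t=0$ gives $U_a(X)\ge\mu$. Taking $t=2a/|X|\le1/4$ gives

$$U_a(X)\le\mu+\frac{2a\tau}{|X|}=\mu+\frac{4\sigma a}{p|X|}.\qquad\square$$

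## C Convergence Analysis of DP-Mid

### C.1 Preliminaries

Under Assumption 7.3, the multiset $A(\theta)$ is symmetric about $\nabla L(\theta)$. This is the case $K_0=0$ of the weaker hypothesis in Theorem 7.7, so we work under that hypothesis.

**Lemma C.1.** *Fix $\theta$, and let $A=A(\theta)$, $g=\nabla L(\theta)$, and $c=\mathrm{Mid}(A)$. Then $\Pr\{c=\perp\}\le1/2$, and*

$$\mathbb E\big[\|c-g\|^2\,\mathbf 1\{c\ne\perp\}\big]\le\frac{32\rho^2K_0^2}{p^2N^2}+\frac{512\rho^2\ln^2(eN)\,T}{\nu^2}.$$

*Proof.* Consider a candidate $c\ne g$. Let $k=q_A(c)$ and $v=2(c-g)$. Since $|A|=N$,

$$\|\chi_A-\chi_A(2c-\cdot)\|_1=2k,\qquad\|\chi_A-\chi_A(2g-\cdot)\|_1\le2K_0.$$

The triangle inequality and a change of variables give $\|\chi_A(\cdot+v)-\chi_A\|_1\le2(k+K_0)$. Both functions have total mass $N$, so their masses on any set differ by at most $k+K_0$.

Apply this to half-spaces with normal $\bar v=v/\|v\|$. Every slab $\{x:t<\langle x,\bar v\rangle\le t+\|v\|\}$ then contains at most $k+K_0$ points of $A$.

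By Assumption 7.4, at least $pN$ points satisfy $|\langle x-g,\bar v\rangle|\le\rho$. At most $2\rho/\|v\|+1$ slabs cover them, so

$$pN\le\Big(\frac{2\rho}{\|v\|}+1\Big)(k+K_0).$$

Since $k+K_0\le pN/2$, we obtain

$$\|c-g\|\le\frac{2\rho(k+K_0)}{pN}.\tag{23}$$

This also holds when $c=g$.

The point $g$ is a candidate, and its weight is at least $e^{-\epsilon_1K_0/4}\ge W_A(\perp)$. Thus $\Pr\{c=\perp\}\le1/2$.

Let $Y=(q_A(c)-K_0)_+$, with $Y=0$ when $c=\perp$. There are at most $N^2$ candidates, so $\Pr\{Y>t\}\le N^2e^{-\epsilon_1t/4}$. With $t_0=8\ln N/\epsilon_1$,

$$\mathbb EY^2\le t_0^2+\int_{t_0}^\infty2tN^2e^{-\epsilon_1t/4}\,dt=t_0^2+\frac{8t_0}{\epsilon_1}+\frac{32}{\epsilon_1^2}\le\frac{64\ln^2(eN)}{\epsilon_1^2}.$$

Now square (23), use $(k+K_0)^2\le8K_0^2+2Y^2$, and substitute $pN\epsilon_1=\nu/\sqrt T$. $\square$

### C.2 Proof of Theorem 7.7

Write $g_t=\nabla L(\theta_t)$. If $\min(T_1,T_2)<1$, then $T=1$, and (14) gives

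$$\|g_0\|^2\le2\beta H\le2\beta H\Big(\frac1{T_1}+\frac1{T_2}\Big).$$

By (10), this implies (12).

Otherwise, define $\theta_T$ by one more update, which is used only in the analysis. When $c_t\ne\perp$, Assumption 7.2 gives

$$L(\theta_{t+1})\le L(\theta_t)-\frac{\|g_t\|^2}{2\beta}+\frac{\|c_t-g_t\|^2}{2\beta}.$$

When $c_t=\perp$, the loss is unchanged. Take conditional expectations, apply Lemma C.1, and sum over $t$. By the definition of $T_1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t\|^2\le\frac{4\beta H}T+\frac{4\beta HT}{T_1^2}+\frac{64\rho^2K_0^2}{p^2N^2}.$$

Here $\frac12\min(T_1,T_2)\le T\le T_1$. The first two terms therefore sum to at most $12\beta H/T_1+8\beta H/T_2$. Substituting (10) completes the proof. $\square$

## D Proof of Proposition 7.8

**Part (i)** Let $\theta_0=0$, $\sigma=w/\sqrt d$, and

$$h(\theta;z)=\frac\beta2\|\theta\|^2-\sigma\langle z,\theta\rangle,\qquad z\sim\mathcal N(\mu,\mathbf I_d),\quad\mu\in[-1,1]^d.$$

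The initial gap is at most $w^2/(2\beta)\le H$. The other assumptions hold with $\|v\|_\star=\sigma\|v\|$.

Let $\hat\mu$ be the projection of $\beta\hat\theta/\sigma$ onto the cube, so that $\|\nabla L(\hat\theta)\|\ge\sigma\|\hat\mu-\mu\|$. Draw $\mu$ from the density $\varpi(\mu)=\prod_j\cos^2(\pi\mu_j/2)$. This density vanishes on the boundary of the cube, and $\mathbb E\|\nabla\ln\varpi\|^2=\pi^2d$.

Let $\mathcal E^2=\mathbb E\|\hat\mu-\mu\|^2$ and $Z_i=\langle\hat\mu-\mu,z_i-\mu\rangle$. Integration by parts in $\mu$ gives

$$d=\mathbb E\langle\hat\mu-\mu,\nabla\ln\varpi(\mu)\rangle+\sum_{i=1}^N\mathbb EZ_i\le\pi\sqrt d\,\mathcal E+\sum_{i=1}^N\mathbb EZ_i.\tag{24}$$

By Cauchy–Schwarz, the sum is at most $\sqrt{Nd}\,\mathcal E$. Hence $\mathcal E^2\ge d/(\sqrt N+\pi)^2$.

For the privacy term, let $\hat\mu'$ be the estimate obtained after replacing $z_i$ by a fresh sample. Put $Z_i'=\langle\hat\mu'-\mu,z_i-\mu\rangle$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\mathcal E$.

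A replacement consists of two neighbor steps, so the two outputs satisfy the DP inequality with parameters $(2\epsilon,4\delta)$. Both $|Z_i|$ and $|Z_i'|$ are at most $B_i=2\sqrt d\|z_i-\mu\|$, and $\mathbb EB_i\le2d$. Apply the DP inequality to the positive and negative parts, conditionally on $\mu$ and all samples. This gives

$$\mathbb EZ_i\le\mathbb EZ_i'+(e^{2\epsilon}-1)\mathbb E|Z_i'|+8\delta\,\mathbb EB_i\le7\epsilon\mathcal E+16d\delta.$$

Since $\delta\le1/(32N)$, inequality (24) yields $d/2\le(\pi\sqrt d+7N\epsilon)\mathcal E$. Multiplying the two lower bounds on $\mathcal E^2$ by $\sigma^2=w^2/d$ proves the claim on average over $\mu$, and hence for some $\mu$.

**Part (ii)** Let $\theta_0=0$ and $h(\theta;z)=\frac\beta2\|\theta\|^2-\langle z,\theta\rangle$. Let $\mathcal P$ be a point mass at $\mu$, where $\|\mu\|\le B:=\sqrt{2\beta H}$. All assumptions hold with the zero seminorm.

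By a volume argument, there are $2^d$ such points $\mu$ with pairwise distances at least $B/2$. The events $\{\|\beta\hat\theta-\mu\|<B/4\}$ are disjoint. On the empty dataset, one of them has probability at most $2^{-d}$.

On $N$ copies of the corresponding $\mu$, its probability is at most $e^{N\epsilon}2^{-d}\le1/2$. Hence $\mathbb E\|\nabla L(\hat\theta)\|^2\ge B^2/32=\beta H/16$. $\square$
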